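\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of two equivalence theorems for optimal control problems of Schr\"{o}dinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Y.~Zhang proved two equivalence theorems for the Schr\"{o}dinger equation on a smooth bounded domain, controlled from a region that satisfies the geometric control condition. One relates minimal time and minimal norm null controls. The other relates optimal target, optimal norm and optimal time controls for a target ball of positive radius. We derive both from one observation: the signed distance from the target to the reachable set is continuous and strictly decreasing in the control bound and in the control duration. This can be read off from the observability inequality, and it reduces all five problems to one scalar equation. Existence, uniqueness and the bang-bang property of the optimal controls are proved as well.\\

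\noindent\textbf{Key words.} minimal time, minimal norm, optimal target, signed distance, bang-bang property, Schr\"{o}dinger equations\\

\noindent\textbf{AMS Subject Classifications.} 35Q93, 93C20
\end{abstract}

\section{Introduction}

We first recall the minimal time and minimal norm problems of \cite{Z}. Throughout, $\Omega\subset\mathbb R^n$ is a bounded domain of class $C^\infty$, and $\chi_\omega$ is the characteristic function of a nonempty open set $\omega\subset\Omega$. We assume that $\omega$ satisfies the geometric control condition of \cite{BLR}. The state space is $H=L^2(\Omega;\mathbb C)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For an interval $I$, the norm of $L^\infty(I;H)$ is denoted by $\|\cdot\|_I$. Given $y_0\in H$, the controlled equation
\begin{equation}\label{eq}
\left\{
\begin{array}{ll}
\partial_t y+i\Delta y=\chi_\omega u &\mbox{in }\Omega\times\mathbb R^+,\\
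y=0 &\mbox{on }\partial\Omega\times\mathbb R^+,\\
y(0)=y_0 &\mbox{in }\Omega
\end{array}
\right.
\end{equation}
has the solution
\begin{equation}\label{duhamel}
y(s;u)=S(s)\Big(y_0+\int_0^sS(-t)\chi_\omega u(t)\,dt\Big),
\end{equation}
where $S(t)=e^{-it\Delta}$ is the unitary group of the Dirichlet Laplacian.

The assumption on $\omega$ is used only through the observability inequality: for every $\ell>0$ there is $c(\ell)>0$ such that
\begin{equation}\label{obs}
\int_0^\ell\|\chi_\omega S(t)\varphi\|^2dt\ge c(\ell)\|\varphi\|^2\quad\mbox{for all }\varphi\in H.
\end{equation}
This is the internal version of Lebeau's theorem \cite{L}; it follows from \cite{BLR} and \cite[Section 6.7]{TW}. It is the dual form of exact controllability in every time, which is also the starting point of \cite{Z}.

For $M>0$ and $T>0$, the first two problems are
\begin{description}
\item $(TOCP)_M$: \ $T_M\triangleq\inf\{s>0;\ y(s;u)=0\mbox{ for some $u$ with }\|u\|_{\mathbb R^+}\le M\}$;
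\item $(NOCP)_T$: \ $M_T\triangleq\inf\{\|v\|_{(0,T)};\ y(T;v)=0\}$.
\end{description}
A control $u$ is optimal for the former if $\|u\|_{\mathbb R^+}\le M$ and $y(T_M;u)=0$. A control $v$ is optimal for the latter if it attains the infimum.

For the other three problems, fix $T>0$ and $z_d\in H$ with
\[
r_T\triangleq\|y(T;0)-z_d\|>0 .
\]
A control $u\in L^\infty((0,T);H)$ that is switched on at time $\tau\in[0,T)$ misses $z_d$ by
\[
D(\tau,u)\triangleq\|y(T;\chi_{(\tau,T)}u)-z_d\| .
\]
Let $\mathcal V_{M,r}$ be the set of those $u$ for which there is $\sigma\in[0,T)$ with $\|u\|_{(\sigma,T)}\le M$ and $D(\sigma,u)\le r$. The optimal target, time and norm problems are
\begin{description}
\item $(OP)^{M,\tau}$: \ $r(M,\tau)\triangleq\inf\{D(\tau,u);\ \|u\|_{(\tau,T)}\le M\}$;
\item $(TP)^{M,r}$: \ $\tau(M,r)\triangleq\sup\{\tau\in[0,T);\ D(\tau,u)\le r\mbox{ for some }u\in\mathcal V_{M,r}\}$;
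\item $(NP)^{\tau,r}$: \ $M(\tau,r)\triangleq\inf\{\|u\|_{(\tau,T)};\ D(\tau,u)\le r\}$.
\end{description}
The optimal controls of $(OP)^{M,\tau}$ and $(NP)^{\tau,r}$ are the minimizers. Those of $(TP)^{M,r}$ are the $u\in\mathcal V_{M,r}$ with $D(\tau(M,r),u)\le r$. We put $M^\tau\triangleq M(\tau,0)$.

Uniqueness of a control always means uniqueness almost everywhere on the interval where it acts, that is, between the activation time and the final time. A control is \emph{bang-bang} if, almost everywhere on that interval, $\|u(t)\|$ equals the prescribed bound (for a norm problem, the optimal norm).

The first theorem is \cite[Theorem 1.1]{Z}, with existence and uniqueness made explicit.

\begin{Theorem}\label{T1}
Let $y_0\ne0$, $M>0$ and $T>0$. Then $T_M$ and $M_T$ are positive and finite. Each of $(TOCP)_M$ and $(NOCP)_T$ has a unique optimal control, which is bang-bang. Restricting the optimal control of $(TOCP)_M$ to $(0,T_M)$ gives that of $(NOCP)_{T_M}$. Extending the optimal control of $(NOCP)_T$ by zero gives that of $(TOCP)_{M_T}$.
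\end{Theorem}

The proof in \cite{Z} adapts the argument of Wang and Zuazua \cite{WZ} for heat equations. It quotes the existence and the bang-bang property of time optimal controls. It then establishes, one at a time, the monotonicity, the right and left continuity and the two limits of $M\mapsto T_M$, and finally identifies the inverse map.

The second theorem is \cite[Theorem 1.2]{Z}.

\begin{Theorem}\label{T2}
Let $r_T>0$. In each of the following cases, the three problems listed have the same optimal control, which exists, is unique and is bang-bang:
\begin{description}
\item $(i)$ $(OP)^{M,\tau}$, $(TP)^{M,r(M,\tau)}$ and $(NP)^{\tau,r(M,\tau)}$, for $\tau\in[0,T)$ and $0<M<M^\tau$;
\item $(ii)$ $(NP)^{\tau,r}$, $(OP)^{M(\tau,r),\tau}$ and $(TP)^{M(\tau,r),r}$, for $\tau\in[0,T)$ and $0<r<r_T$;
\item $(iii)$ $(TP)^{M,r}$, $(NP)^{\tau(M,r),r}$ and $(OP)^{M,\tau(M,r)}$, for $M>0$ and $r\in[r(M,0),r_T)\cap(0,r_T)$.
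\end{description}
\end{Theorem}

Here \cite{Z} follows Wang and Xu \cite{WX}. The proof uses three existence results, a maximum principle, the bang-bang property, and separate studies of the maps $r(\cdot,\tau)$ and $M(\cdot,r)$.

We replace both arguments by the study of one explicit function $\rho$, defined in (\ref{rho}). It is the distance from the target to the reachable set when the target lies outside, and minus the distance to the boundary when the target lies inside. The sign matters. The ordinary distance stays at zero once the target is reachable, whereas (\ref{obs}) forces $\rho$ to keep decreasing. Hence each of the five problems amounts to solving $\rho=r$ for one variable, with $r=0$ in Theorem~\ref{T1}. Existence and equivalence follow from the intermediate value theorem, without minimizing sequences, a maximum principle or the bang-bang property. Uniqueness and the bang-bang property are proved once for all five problems.

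The individual tools are known. Lemma~\ref{reach} is the classical separation criterion for reachability; see Antosiewicz \cite{A}. The signed distance is a standard object of convex analysis \cite{HU}. Lemma~\ref{unique} uses the supporting hyperplane argument that goes back to \cite{BGG}. Its use for Schr\"{o}dinger equations, together with a boundary uniqueness theorem for holomorphic functions, is due to Loh\'eac and Tucsnak \cite{LT}. Closest in spirit is the work of Bonifacius and Kunisch \cite{BK}, who characterize the minimal time of a parabolic problem with a ball target through the ordinary distance. What we add is the use of the strict monotonicity of the signed distance to obtain all the equivalences at once.

For abstract treatments of time and norm optimality, we refer to \cite{F,GL,Tu,WZh} and \cite[Chapter 5]{WWXZ}. Equivalence theorems for other targets and other equations can be found in \cite{QW,WZhou,YW}.

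Section 2 studies $\rho$ and proves Theorem~\ref{T1}. Section 3 proves Theorem~\ref{T2}.

\section{Equivalence of $(TOCP)_M$ and $(NOCP)_T$}

\subsection{Properties of the signed distance}

For a bounded open interval $I$, set
\[
L_Iu\triangleq\int_IS(-t)\chi_\omega u(t)\,dt,\qquad N_I(\varphi)\triangleq\int_I\|\chi_\omega S(t)\varphi\|\,dt .
\]
Since $S$ is a unitary group, (\ref{obs}) holds on every interval of length $\ell$. If $\|\varphi\|=1$, then $\|\chi_\omega S(t)\varphi\|^2\le\|\chi_\omega S(t)\varphi\|\le1$. Therefore
\begin{equation}\label{bounds}
c(|I|)\le N_I(\varphi)\le|I|\quad\mbox{when }\|\varphi\|=1\mbox{ and }I\ne\emptyset .
\end{equation}
Fix $b\in H$. For $M\ge0$ and $r\ge0$, define
\begin{align}
\mathcal A(I,M,r)&\triangleq\{u\in L^\infty(I;H);\ \|u\|_I\le M,\ \|L_Iu-b\|\le r\},\nonumber\\
\rho(I,M)&\triangleq\sup_{\|\varphi\|=1}\big(\Re\langle b,\varphi\rangle-MN_I(\varphi)\big).\label{rho}
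\end{align}
The supremum is over the unit sphere, so $\rho$ may be negative.

\begin{Lemma}\label{reach}
Let $I\neq\emptyset$, $M\ge0$ and $r\ge0$. Then $\mathcal A(I,M,r)\ne\emptyset$ if and only if $\rho(I,M)\le r$.
\end{Lemma}

\begin{proof}
The set $\mathcal A(I,M,r)$ is nonempty exactly when $b$ belongs to
\[
K\triangleq\{L_Iu+w;\ \|u\|_I\le M,\ \|w\|\le r\}.
\]
This set is convex and weakly compact, being the image of a bounded, closed, convex subset of $L^2(I;H)\times H$ under a bounded linear map. Since
\begin{equation}\label{dual}
\langle L_Iu,\varphi\rangle=\int_I\langle u(t),\chi_\omega S(t)\varphi\rangle\,dt,
\end{equation}
the maximum of $\Re\langle\cdot,\varphi\rangle$ over $K$ is $MN_I(\varphi)+r$ for each unit vector $\varphi$. By the separation theorem,
\begin{equation}\label{sep}
x\in K\iff\Re\langle x,\varphi\rangle\le MN_I(\varphi)+r\ \mbox{ whenever }\|\varphi\|=1 .
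\end{equation}
Take $x=b$.
\end{proof}

\begin{Lemma}\label{mono}
Each of the following functions on $[0,\infty)$ is continuous and decreases strictly from $\|b\|$ to $-\infty$:
\begin{description}
\item $(i)$ $M\mapsto\rho(I,M)$, for fixed $I\ne\emptyset$;
\item $(ii)$ $s\mapsto\rho((a,a+s),M)$ and $s\mapsto\rho((a-s,a),M)$, for fixed $a\in\mathbb R$ and $M>0$.
\end{description}
\end{Lemma}

\begin{proof}
The value at $0$ is $\sup_{\|\varphi\|=1}\Re\langle b,\varphi\rangle=\|b\|$. Increase the variable by $\delta>0$. By (\ref{bounds}), the expression under the supremum in (\ref{rho}) drops by an amount that lies in
\[
[\,\delta c(|I|),\ \delta|I|\,]\ \mbox{ in case }(i),\qquad[\,Mc(\delta),\ M\delta\,]\ \mbox{ in case }(ii).
\]
These bounds do not depend on $\varphi$, so the drop of the supremum obeys them too. The upper bounds give continuity, and the lower bounds give strict monotonicity. Repeated steps with $\delta=1$ give the limit $-\infty$.
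\end{proof}

The next lemma is needed only for uniqueness and the bang-bang property.

\begin{Lemma}\label{unique}
Let $I\ne\emptyset$, $M>0$ and $\rho(I,M)=r\ge0$. Then $\mathcal A(I,M,r)$ has exactly one element $u$, and $\|u(t)\|=M$ for a.e.\ $t\in I$.
\end{Lemma}

\begin{proof}
The set is nonempty by Lemma~\ref{reach}; that is, $b\in K$.

{\it Step 1. There is a unit vector $\varphi$ with $\Re\langle b,\varphi\rangle=MN_I(\varphi)+r$.}

By (\ref{sep}) and (\ref{bounds}), $K$ contains the ball of radius $Mc(|I|)$ about $0$. It contains no closed ball of radius $\varepsilon>0$ about $b$, for otherwise (\ref{sep}) with $x=b+\varepsilon\varphi$ would give $\rho(I,M)\le r-\varepsilon$. Thus $b$ is a boundary point of a convex set with nonempty interior, and $K$ has a supporting hyperplane at $b$. Let $\varphi$ be its outer unit normal.

{\it Step 2. The function $p(t)\triangleq\chi_\omega S(t)\varphi$ is nonzero for a.e.\ $t\in\mathbb R$.}

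Let $\{e_j\}$ be an orthonormal basis of Dirichlet eigenfunctions, with $-\Delta e_j=\lambda_je_j$ and $\lambda_j>0$. For $\psi\in H$, the series
\[
F(z)=\sum_je^{i\lambda_jz}\langle\varphi,e_j\rangle\langle e_j,\chi_\omega\psi\rangle
\]
has absolutely summable coefficients. So $F$ is bounded and continuous for $\Im z\ge0$ and holomorphic for $\Im z>0$. By the theorem of F.\ and M.\ Riesz, such a function vanishes identically if its real zeros have positive measure (apply \cite[Theorem 17.18]{R} after mapping the half-plane onto the disc). Now $F(t)=\langle p(t),\psi\rangle$ for real $t$, and $\psi$ is arbitrary. Hence, if $p$ vanished on a set of positive measure, it would vanish on $\mathbb R$, contrary to (\ref{obs}).

{\it Step 3. Every $u\in\mathcal A(I,M,r)$ equals $Mp/\|p\|$ a.e.\ on $I$.}

By (\ref{dual}) and Step 1,
\[
\int_I\Re\langle u(t),p(t)\rangle\,dt=\Re\langle L_Iu,\varphi\rangle\ge\Re\langle b,\varphi\rangle-r=\int_IM\|p(t)\|\,dt .
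\]
Since $\Re\langle u(t),p(t)\rangle\le M\|p(t)\|$ a.e., equality holds a.e. As $\|u(t)\|\le M$ and $p(t)\neq0$, this forces $u(t)=Mp(t)/\|p(t)\|$.
\end{proof}

\subsection{Equivalence between the minimal time and norm problems}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $b=-y_0\neq0$ and write $f(s,M)=\rho((0,s),M)$. By (\ref{duhamel}), $\|y(s;u)\|=\|L_{(0,s)}u-b\|$. So Lemma~\ref{reach} gives
\[
T_M=\inf\{s>0;\ f(s,M)\le0\},\qquad M_T=\inf\{M\ge0;\ f(T,M)\le0\}.
\]
By Lemma~\ref{mono}, $T_M$ is the unique zero of $f(\cdot,M)$, $M_T$ is the unique zero of $f(T,\cdot)$, and both lie in $(0,\infty)$. Thus, for all $T,M>0$,
\begin{equation}\label{pair}
T=T_M\iff f(T,M)=0\iff M=M_T .
\end{equation}
For a pair $(T,M)$ with these properties, the optimal controls of $(NOCP)_T$ are the elements of the nonempty set $\mathcal A((0,T),M,0)$. Those of $(TOCP)_M$ are their extensions to $\mathbb R^+$ with norm at most $M$. By Lemma~\ref{unique}, this set consists of one bang-bang control. Apply this to the pairs $(T_M,M)$ and $(T,M_T)$.
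\end{proof}

\section{Equivalence of three optimal control problems}

In this section we take $b=S(-T)z_d-y_0$ and write $g(\tau,M)=\rho((\tau,T),M)$ for $\tau\in[0,T]$. By (\ref{duhamel}), $\|b\|=r_T$ and $D(\tau,u)=\|L_{(\tau,T)}u-b\|$. Call a triple $(\tau,M,r)\in[0,T)\times[0,\infty)^2$ \emph{feasible} if some control $u$ satisfies
\begin{equation}\label{feas}
\|u\|_{(\tau,T)}\le M\quad\mbox{and}\quad D(\tau,u)\le r .
\end{equation}
By Lemma~\ref{reach}, this happens exactly when $g(\tau,M)\le r$.

\begin{Proposition}\label{P}
Let $\tau\in[0,T)$, $M>0$ and $g(\tau,M)=r>0$. Then
\[
r(M,\tau)=r,\qquad M(\tau,r)=M,\qquad\tau(M,r)=\tau .
\]
For each of $(OP)^{M,\tau}$, $(NP)^{\tau,r}$ and $(TP)^{M,r}$, a control is optimal if and only if it satisfies (\ref{feas}). Such a control exists, is unique on $(\tau,T)$ and is bang-bang.
\end{Proposition}

\begin{proof}
By Lemma~\ref{mono},
\begin{equation}\label{strict}
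g(\tau,M')>r\ \mbox{ for }0\le M'<M,\qquad g(\tau',M)>r\ \mbox{ for }\tau<\tau'<T .
\end{equation}
So $(\tau,M,r)$ is feasible, and it ceases to be feasible if we lower $r$, lower $M$, or raise $\tau$. The first two facts are the assertions about $(OP)^{M,\tau}$ and $(NP)^{\tau,r}$.

Let $u\in\mathcal V_{M,r}$. By the third fact, the time $\sigma$ in the definition of $\mathcal V_{M,r}$ is at most $\tau$, so $\|u\|_{(\tau,T)}\le M$. By the same fact, $D(\tau',u)>r$ for all $\tau'\in(\tau,T)$. On the other hand, every control satisfying (\ref{feas}) lies in $\mathcal V_{M,r}$. Hence $\tau(M,r)=\tau$, and the optimal controls of $(TP)^{M,r}$ are those satisfying (\ref{feas}).

The last assertion is Lemma~\ref{unique}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In each case two of the numbers $\tau\in[0,T)$, $M>0$, $r>0$ are given. It suffices to choose the third so that $g(\tau,M)=r$. Indeed, Proposition~\ref{P} then identifies it with the optimal value named in the theorem and gives all the assertions.

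$(i)$ Since $M<M^\tau$, the triple $(\tau,M,0)$ is not feasible. So $r=g(\tau,M)$ is positive.

$(ii)$ The continuous function $g(\tau,\cdot)$ starts at $r_T>r$ and tends to $-\infty$. So it equals $r$ at some $M>0$.

$(iii)$ By Lemma~\ref{reach}, $r(M,0)=\max\{g(0,M),0\}$. Hence $g(0,M)\le r<r_T=g(T,M)$, and the continuous function $g(\cdot,M)$ equals $r$ at some $\tau\in[0,T)$.
\end{proof}

\begin{Remark}
Theorem~\ref{T2} remains true for every nonempty open $\omega\subset\Omega$, with $M^\tau=\infty$ when $z_d$ cannot be reached. Lemma~\ref{reach} and the continuity of $g$ do not use (\ref{obs}). Its three uses in this section can be replaced as follows.

$(a)$ Lemma~\ref{unique} still holds for $r>0$. In Step 1, $K$ contains the ball of radius $r$ about $0$. In Step 2, suppose that $p\equiv0$. Averaging $e^{-i\lambda_jt}p(t)$ over $(0,\ell)$ and letting $\ell\to\infty$ shows that the component of $\varphi$ in each eigenspace vanishes on $\omega$. Eigenfunctions are real analytic in the connected set $\Omega$, so $\varphi=0$, a contradiction.

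$(b)$ The inequalities (\ref{strict}) follow by inserting the vector $\varphi$ of Step 1 into (\ref{rho}), because $p\ne0$ a.e.

$(c)$ Step 2 applies to every unit vector $\varphi$. So, by (\ref{dual}), $L_{(\tau,T)}$ maps $L^\infty((\tau,T);H)$ onto a dense subspace of $H$. Thus, for $r>0$, we have $g(\tau,M)\le r$ for some $M$, which is enough in case $(ii)$.
\end{Remark}

\end{document}
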